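# Near-optimal tractable approximation of sums of convex functions under box uncertainty

Claude

*Autonomous unpublished manuscript*

Constraints that are convex in the uncertain parameters are usually replaced by conservative approximations, and beyond quadratic functions and norms little is known about the resulting loss. We attach to every closed convex function $f$ a number $\kappa(f)\in[1,\infty]$ that compares its second differences with its second derivatives. For weighted sums of copies of $f$ under box uncertainty, this number determines the unavoidable loss up to a factor of four. Quadratic decision rules give a conservative approximation that accepts every solution that is robust for the box enlarged by the factor $4\kappa(f)$, regardless of the dimension and the number of terms. For bounded arguments and subgradients, and up to an inverse-polynomial additive tolerance, it is a semidefinite program of polynomial size. Conversely, if the domain of $f$ has nonempty interior, attaining any factor below $\kappa(f)$ is NP-hard. Thus entropy constraints admit a constant factor, whereas sum-of-max and log-sum-exp constraints do not unless P = NP. Log-sum-exp constraints with $m$ terms admit the factor $O(\log m/\log\log m)$. For nonseparable functions that are finite on the enlarged set and given by a second-order oracle, a randomized method attains the factor $O(\kappa(f))$ for boxes and ellipsoids.

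*Key words:* robust optimization, conservative approximation, semidefinite optimization, hardness of approximation

## 1. Introduction

### 1.1. Problem Formulation

Roos et al. study the robust constraint

$$f(A(x)\zeta+b(x))\le 0\qquad\forall\zeta\in U,\tag{1}$$

with $f$ proper, closed and convex, and $A$ and $b$ affine in $x\in\mathbb R^n$. We ask how conservative a tractable approximation of (1) has to be, and how the answer depends on $f$.

Throughout, $U\subset\mathbb R^L$ is a convex body that is symmetric about the nominal value $\zeta=0$. Let $S_\rho$ be the set of $x$ that satisfy (1) with $\rho U$ in place of $U$. Following Ben-Tal et al. (2009), a system of constraints is a *conservative approximation with tightness $\vartheta$* if its projection $S$ onto $x$ satisfies

$$S_\vartheta\subseteq S\subseteq S_1 .$$

Optimizing over $S$ then gives a robust solution that costs no more than the best solution for $\vartheta U$.

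Our answer involves the second difference and the lower second derivative of $f$:

$$\Delta_f(z,h)=f(z+h)+f(z-h)-2f(z),\qquad f''(z;h)=\liminf_{t\downarrow0}\frac{\Delta_f(z,th)}{t^2}.$$

We call $\kappa\ge1$ *admissible* for $f$ if

$$\Delta_f(z,h)\le\kappa^2f''(z;h)\qquad\text{whenever } z\pm\kappa h\in\operatorname{dom}f.\tag{2}$$

The *curvature index* $\kappa(f)$ is the smallest admissible value, or $\infty$ if there is none.

Condition (2) says that the average curvature over a segment is at most $\kappa^2$ times the curvature at its midpoint. It is one-sided and allows unbounded curvature, as in $|z|^{3/2}$. For finite functions on $\mathbb R$, it is a form of the $A_1$ condition of Muckenhoupt (1972) on $f''$.

### 1.2. Literature

Roos et al. approximate (1) for every $f$ by applying linear decision rules to a dual adjustable problem, extending Bertsimas and Sim (2006) and Zhen et al. (2022). They assess the quality numerically and note that little is known about the approximation power of these rules. Leclère (2026) characterizes when affine rules are exact for all right-hand sides in two-stage linear problems. For log-sum-exp constraints, Hsiung et al. (2008) and Saab et al. (2018) give approximations, and Chassein and Goerigk (2019) prove hardness of the exact problem.

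The closest results with constant or logarithmic factors concern quadratic functions and norms. They include the $\pi/2$ theorem of Nesterov (1998), the bounds of Nemirovski et al. (1999) and Ben-Tal et al. (2002) for intersections of ellipsoids, and the operator norm bounds of Juditsky et al. (2021). Bhattiprolu et al. (2021) relate the approximability of quadratic maximization over a convex body to its type 2 constant. Bhaskara and Vijayaraghavan (2011) and Briët et al. (2017) prove hardness for particular norms. For arbitrary convex sets given by an oracle, the factor must depend on the dimension; see Eisenbrand et al. (2026). We know of no earlier result that identifies the best factor, even up to a constant, for sums of an arbitrary convex function.

Several of our tools are borrowed. Quadratic decision rules appear in Ben-Tal et al. (2009) and Gorissen and den Hertog (2013). Theorem 1 is a nonhomogeneous relative of Maurey's theorem that operators from $\ell_\infty$ to a space of cotype 2 are 2-summing (see Pisier 1986). Rounding by a bounded function of correlated Gaussians is the technique of Feige and Langberg (2006). Our reduction starts from the theorem of Chan (2016). Section 3 uses the online gradient method of Zinkevich (2003), which Ben-Tal et al. (2015) applied to concave uncertainty.

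### 1.3. Contributions

- For box uncertainty and sums of functions with index at most $\kappa$, we give a convex conservative approximation with tightness $4\kappa$. If each term has a bounded number of arguments, a bounded range and bounded subgradients, it reduces to a semidefinite program of polynomial size, up to an inverse-polynomial tolerance.
- For every $f$ whose domain has nonempty interior, we prove that tightness below $\kappa(f)$ is NP-hard to attain for weighted sums of copies of $f$, even with a constant tolerance. Unless P = NP, such sums therefore admit a dimension-free factor under box uncertainty exactly when $\kappa(f)<\infty$.
- For log-sum-exp constraints with $m$ terms and box uncertainty, we show that the worst-case tightness of our approximation is $\Theta(\log m/\log\log m)$.
- For nonseparable functions that are finite on the enlarged set and given by a second-order oracle, we obtain the factor $O(\kappa)$ for boxes and ellipsoids. For intersections of $k$ centered ellipsoids or slabs we obtain $O(\kappa\sqrt{\log 2k})$.

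### 1.4. Paper organization and notation

Section 2 treats sums under box uncertainty, and Section 3 treats nonseparable functions and other symmetric sets. Appendix A computes the index of common functions. Appendices B–D contain the remaining proofs.

**Notation.** We write $f^*$ for the conjugate of $f$, $\|\cdot\|$ for the norm with unit ball $U$, and $\|\cdot\|_*$ for its dual. The set of positive semidefinite $L\times L$ matrices with unit diagonal is $\mathcal E$.

A convex function $F$ has a second-order Taylor expansion at almost every interior point of its domain (Evans and Gariepy 1992, Section 6.4). We denote the Hessian in this expansion by $\nabla^2F$. If $F$ has a subgradient of dual norm at most $\lambda$ at some point, then its *Lipschitz envelope*

$$F^{[\lambda]}(\zeta)=\inf_y\{F(y)+\lambda\|\zeta-y\|\}$$

is finite, convex and $\lambda$-Lipschitz, and it equals $F$ at every such point.

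## 2. The Robust Counterpart

In this section $U=[-1,1]^L$, and (1) has the form

$$\sum_{i=1}^m f_i(A_i(x)\zeta+b_i(x))\le0\qquad\forall\zeta\in U,\tag{3}$$

where each $f_i$ is proper, closed and convex on $\mathbb R^{p_i}$.

### 2.1. Reduction to Quadratic Constraints

Let $\mathcal Q$ be the cone of quadratic polynomials $q$ for which some $y\in\mathbb R^L_+$ satisfies

$$q(\zeta)\ge\sum_{j=1}^L y_j(1-\zeta_j^2)\qquad\forall\zeta\in\mathbb R^L .$$

This is a linear matrix inequality of order $L+1$. Members of $\mathcal Q$ are nonnegative on $U$. Conversely, *every convex quadratic that is nonnegative on $U$ belongs to $\mathcal Q$*, by Lagrange duality for the constraints $\zeta_j^2\le1$.

We need two inequalities. Suppose that $\kappa$ is admissible for $F$, that $\nabla^2F(\xi)$ exists, and that $\xi\pm\kappa v\in\operatorname{dom}F$. Combining (2) with $F(\xi-v)\ge F(\xi)-\nabla F(\xi)^\top v$ gives

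$$F(\xi+v)\le F(\xi)+\nabla F(\xi)^\top v+\kappa^2v^\top\nabla^2F(\xi)v.\tag{4}$$

At any one point the Hessian may be too large for (4) to be useful. The second inequality, proved in Appendix B, bounds it on average.

**LEMMA 1.** *Let $G:\mathbb R^L\to\mathbb R$ be convex and Lipschitz. Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $\psi'>0$ and with $\psi',\psi''$ bounded. For $\rho>0$, $X\succ0$ and $g\sim N(0,X)$, put*

$$\xi_j=\rho\psi(g_j),\qquad D=\operatorname{Diag}(\psi'(g_j)),\qquad\eta_j=g_j\psi'(g_j)-X_{jj}\psi''(g_j).$$

*Then*

$$\rho\,\mathbb E\operatorname{tr}\big(XD\nabla^2G(\xi)D\big)\le\mathbb E\,\eta^\top\nabla G(\xi).$$

**THEOREM 1.** *Let $\kappa$ be admissible for the proper closed convex functions $F_1,\dots,F_m$ on $\mathbb R^L$, and suppose that $F=\sum_iF_i\le0$ on $4\kappa U$. Then there are convex quadratics $q_1,\dots,q_m$ such that $q_i\ge F_i$ on $U$ and $-\sum_iq_i\in\mathcal Q$.*

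*Proof.* Let $\psi(t)=\int_0^te^{-u^2/2}\,du$. We have

$$2\psi(t)+(2t+\sqrt2)e^{-t^2/2}<4\qquad\forall t\ge0.\tag{5}$$

Indeed, the left-hand side has derivative $(4-\sqrt2t-2t^2)e^{-t^2/2}$. It is therefore largest at $t=(\sqrt{34}-\sqrt2)/4\approx1.104$, where it is less than $3.85$.

Fix a positive definite $X\in\mathcal E$, and define $\xi,D,\eta$ as in Lemma 1 with $\rho=2\kappa$. Then

$$\mathbb E\xi=0,\qquad \mathbb ED=I/\sqrt2,\qquad\eta_j=2g_je^{-g_j^2/2}.$$

Since $|\psi|<\sqrt{\pi/2}$, the point $\xi$ lies in the interior of $3\kappa U$. Each $F_i$ is finite on $4\kappa U$, so its subgradients are bounded on $3\kappa U$. Hence $F$ agrees there with a Lipschitz envelope, and Lemma 1 applies to $F$. In particular, all expectations below are finite.

For $h\in\mathbb R^L$ put $v=\sqrt2Dh$, and define the convex quadratic

$$q_i(h)=\mathbb E\big[F_i(\xi)+\nabla F_i(\xi)^\top v+\kappa^2v^\top\nabla^2F_i(\xi)v\big].$$

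If $h\in U$, then (5) gives $\xi\pm\kappa v\in4\kappa U$. Since $\mathbb E(\xi+v)=h$, Jensen's inequality and (4) yield

$$F_i(h)\le\mathbb EF_i(\xi+v)\le q_i(h).$$

Write $\sum_iq_i(h)=\alpha+\beta^\top h+h^\top Qh$, so that $Q=2\kappa^2\,\mathbb E[D\nabla^2F(\xi)D]$. Lemma 1 gives $\operatorname{tr}(QX)\le\kappa\,\mathbb E\,\eta^\top\nabla F(\xi)$. For every $h\in U$ it follows that

$$\alpha+\beta^\top h+\operatorname{tr}(QX)\le\mathbb E\big[F(\xi)+\nabla F(\xi)^\top(v+\kappa\eta)\big]\le\mathbb EF(\xi+v+\kappa\eta)\le0.\tag{6}$$

The last step holds because $\xi+v+\kappa\eta\in4\kappa U$, by (5) and $\kappa\ge1$.

It remains to remove the dependence on $X$. Let $\mathcal T$ be the closed convex set of all tuples $q=(q_i)$ of convex quadratics with $q_i\ge F_i$ on $U$. With $\alpha,\beta,Q$ the coefficients of $\sum_iq_i$, put

$$\Lambda(q,X)=\alpha+\|\beta\|_1+\operatorname{tr}(QX).$$

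The function $X\mapsto\inf_{q\in\mathcal T}\Lambda(q,X)$ is concave on $\mathcal E$ and at least $F(0)$. By (6) it is nonpositive at every positive definite $X$. Concavity along segments ending in $I$ shows that it is nonpositive on all of $\mathcal E$. Since $\Lambda$ is convex in $q$ and affine in $X$, and $\mathcal E$ is compact, the minimax theorem gives

$$\inf_{q\in\mathcal T}\max_{X\in\mathcal E}\Lambda(q,X)\le0.$$

For $h\in U$ we have $hh^\top\preceq hh^\top+\operatorname{Diag}(1-h_j^2)\in\mathcal E$, so the inner maximum bounds $\sum_iq_i$ from above on $U$. Each $q_i$ is bounded below on $U$ by $F_i$. Minimizing sequences are thus bounded, and the infimum is attained.

Take a minimizer. Semidefinite duality provides $y\ge0$ with $\operatorname{Diag}(y)\succeq Q$ and $\sum_jy_j=\max_{X\in\mathcal E}\operatorname{tr}(QX)$. Then

$$-\sum_iq_i(\zeta)=\zeta^\top(\operatorname{Diag}(y)-Q)\zeta+\sum_jy_j(1-\zeta_j^2)+\Big(-\alpha-\beta^\top\zeta-\sum_jy_j\Big).$$

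The last term is affine and nonnegative on $U$, so all three terms belong to $\mathcal Q$. □

### 2.2. Conservative Approximation

We now treat the coefficients of the $q_i$ as optimization variables. As in Roos et al., each $f_i$ enters through its conjugate:

$$\begin{cases}-\sum_{i=1}^mq_i\in\mathcal Q,&\text{(7a)}\\[2pt] q_i(\zeta)-w^\top(A_i(x)\zeta+b_i(x))+f_i^*(w)\in\mathcal Q\qquad\forall w\in\operatorname{dom}f_i^*,\ i=1,\dots,m.\quad&\text{(7b)}\end{cases}$$

The expression in (7b) is read as a polynomial in $\zeta$. The system is convex in $(x,q)$, and writing it down does not require knowing the index.

**THEOREM 2.** *Let $\kappa=\max_i\kappa(f_i)<\infty$.*

*(i) System (7) is a conservative approximation of (3) with tightness $4\kappa$.*

*(ii) Suppose that, for all $x$ in a set $\mathcal X$ and all $\zeta\in U$, the argument of $f_i$ lies in a set $Z_i$ of Euclidean diameter at most $d_0$, on which $f_i$ has subgradients of Euclidean norm at most $\ell_0$. For $\varepsilon>0$, replace (7a) by $-\varepsilon-\sum_iq_i\in\mathcal Q$. Then (7b) can be restricted to at most $(1+4d_0\ell_0m/\varepsilon)^{p_i}$ values of $w$ for each $i$, in such a way that on $\mathcal X$ the resulting semidefinite system implies (3) and accepts every $x$ for which the sum in (3) is at most $-\varepsilon$ on $4\kappa U$.*

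The proof is in Appendix B. By Table 1, the tightness is at most $8$ for sums of negative entropies, relative entropies and convex quadratics. It is at most $4/\sqrt{s-1}$ for sums of powers $|z|^s$ with $1<s\le2$.

The lifted linear rules of Roos et al. (Theorem 2) have no dimension-free guarantee, even when $\kappa=1$. Take $f(z)=\|z\|_2^2-L$, $A(x)=xI$ and $b=0$, so that (1) means $|x|\le1$. For the box, those rules are affine functions $\lambda_j(w_0,w)$ that satisfy

$$\lambda_j\ge|xw_j|,\qquad w_0+\sum_j\lambda_j\le0\qquad\text{whenever } w_0+\|w\|_2^2/4+L\le0 .$$

Averaging over the two points $(-2L,\pm2\sqrt Le_j)$ gives $\lambda_j(-2L,0)\ge2\sqrt L|x|$. Summing over $j$ forces $|x|\le1/\sqrt L$, so their tightness is at least $\sqrt L$.

The exponential function has infinite index, but Theorem 1 still gives a bound that grows slowly with the number of terms.

**COROLLARY 1.** *Write the constraint $\log\sum_{i=1}^m\exp(a_i(x)^\top\zeta+b_i(x))\le0$ in the form (3), with $f_i(z)=e^z-1/m$. Then (7) has tightness*

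$$\frac{16\ln(6m+1)}{\operatorname{arsinh}\ln(6m+1)}=O\Big(\frac{\log m}{\log\log m}\Big),$$

*and this order cannot be improved for (7).*

### 2.3. Limits of Tractable Approximation

The index is also a barrier for every other polynomial-time method.

**THEOREM 3.** *Let $f$ be a proper closed convex function whose domain has nonempty interior, and let $1\le\vartheta<\kappa(f)$. There is an $\varepsilon_0>0$ such that, given rational data defining*

$$F(\zeta)=\sum_{i=1}^m\pi_if(A_i\zeta+b_i)-t,\qquad0<\pi_i\le1,$$

*it is NP-hard to distinguish $\max_UF\ge\varepsilon_0$ from $\max_{\vartheta U}F\le-\varepsilon_0$. This holds even if all arguments $A_i\zeta+b_i$ with $\zeta\in\vartheta U$ lie in a fixed compact segment in the interior of $\operatorname{dom}f$.*

The proof is in Appendix C. A conservative approximation with tightness $\vartheta$ and tolerance $\varepsilon_0$ rejects the first case and accepts the second. Moreover, the hard instances satisfy the assumptions of Theorem 2(ii) with constant $d_0$, $\ell_0$ and $p_i$. Unless P = NP, the infimum $\vartheta^*(f)$ of the factors attainable in polynomial time for weighted sums of copies of $f$, in the sense of Theorem 2(ii), therefore satisfies

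$$\kappa(f)\le\vartheta^*(f)\le4\kappa(f).$$

In particular, no constant factor is attainable for sum-of-max constraints, with or without square, or for log-sum-exp constraints. For the latter, Theorem 3 does not give a growth rate in $m$.

The constant $4$ cannot be replaced by $1$. The function $z^2$ has index $1$, but factors below $\sqrt{\pi/2}$ are NP-hard for it by Briët et al. (2017).

## 3. Extension to nonseparable functions and other uncertainty sets

When $f$ has many arguments, discretizing (7b) is too expensive. We then generate scenarios for the current value of $x$ instead. This also covers sets other than the box.

Assume that linear functions can be maximized over $U$. Assume also that we have a compact convex set $K$ of positive semidefinite matrices, onto which we can project to any prescribed accuracy, and numbers $R_K$ and $\gamma\ge1$ such that:

- **(K1)** $I\in K$, and $\|X\|_F\le R_K$ for all $X\in K$.
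- **(K2)** Every $h\in U$ satisfies $hh^\top\preceq X$ for some $X\in K$.
- **(K3)** $\mathbb E\|g\|\le\gamma$ whenever $g\sim N(0,X)$ with $X\in K$.

For example, let $U=\{\zeta:\zeta^\top P_\ell\zeta\le1,\ \ell=1,\dots,k\}$ with $P_\ell\succeq0$, which includes symmetric polytopes. Choose coordinates in which $\sum_\ell P_\ell=I/L$. Then we can take

$$K=\{X\succeq0:\operatorname{tr}(P_\ell X)\le1\ \ \forall\ell\},\qquad R_K=kL,\qquad\gamma=2\sqrt{\ln2k}.$$

Here (K3) follows from $\mathbb E\exp(g^\top P_\ell g/4)\le\sqrt2$ and Jensen's inequality. For one ellipsoid, $\gamma=1$ suffices. For the box we take $K=\mathcal E$, $R_K=L$ and $\gamma=4/3$, and (K3) is not required.

**THEOREM 4.** *Let $U$, $K$ and $\gamma$ be as above. Let $\kappa$ be admissible for a closed convex function $F$ that is finite on $\vartheta U$, where*

$$\vartheta=12\gamma\kappa+2.$$

*Suppose that an oracle returns the value of $F$, a subgradient, and the Hessian where it exists. Given $\kappa$, a randomized algorithm either finds $\zeta\in\vartheta U$ with $F(\zeta)>0$ or certifies that $F\le0$ on $U$. Its answer is always correct. In expectation it uses $O(R_K^2\log2L)$ oracle calls, Gaussian samples and projections.*

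We count operations on real numbers here. The bound does not depend on $\kappa$ or on the number of arguments of $f$, and no additive tolerance is needed. Applying the theorem to $F(\zeta)=f(A(x)\zeta+b(x))$ gives the same guarantee as a conservative approximation.

**COROLLARY 2.** *In the setting of Theorem 4, let $\kappa$ be admissible for $f$. Let $\mathcal X$ be a compact convex set with a separation oracle, contained in a known ball of radius $R_0$. Suppose that $A(x)\zeta+b(x)\in\operatorname{int}\operatorname{dom}f$ on $\mathcal X\times\vartheta U$, and that $\mathcal X\cap S_\vartheta$ contains a ball of radius $r_0$. For $0<\varepsilon<1$, $O(n^2\log(2R_0/(\varepsilon r_0)))$ runs of the algorithm produce $\hat x\in\mathcal X\cap S_1$ with*

$$c^\top\hat x\le\min_{x\in\mathcal X\cap S_\vartheta}c^\top x+2\varepsilon R_0\|c\|_2 .$$

Both proofs are in Appendix D. By Table 1, these results cover, for instance, bounds on the Schatten $s$-norm of an uncertain matrix for $1<s\le2$.

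Linear dependence on $\kappa$ is necessary in the oracle model, even for the Euclidean ball. Let $1\le\vartheta<\kappa/2$. For a unit vector $v$, define on $\vartheta U$

$$F_0(\zeta)=\|\zeta\|_2^2-\vartheta^2,\qquad F_v(\zeta)=F_0(\zeta)+(\kappa^2-1)\max\{v^\top\zeta-\tfrac12,0\}^2 .$$

Both functions have index at most $\kappa$. An algorithm with factor $\vartheta$ must certify $F_0$, and it must not certify $F_v$ because $F_v(v)>0$. For a uniformly random $v$, a fixed query distinguishes the two with probability at most $e^{-L/(8\vartheta^2)}$, by the standard bound on spherical caps. An algorithm that never errs therefore needs $e^{L/(8\vartheta^2)}$ queries.

## Appendix A: The Curvature Index

Any value above an admissible one is admissible. A finite infimum $\kappa_0$ of the admissible values is also admissible: apply (2) to $(\kappa_0/\kappa)h$, let $\kappa\downarrow\kappa_0$, and use that $f$ is closed.

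Provided that the result is proper, admissibility of $\kappa$ is preserved under:

1. positive linear combinations and the addition of affine functions;
2. affine substitution of the argument;
3. restriction to a closed convex set.

These rules follow from (2) and the superadditivity of $\liminf$. They can be combined with the values in Table 1.

| $f$ | $\kappa(f)$ |
|---|---|
| convex quadratic | $1$ |
| $z\ln z$, $\ z_1\ln(z_1/z_2)$, $\ -\ln\det Z$ | at most $2$ |
| $\lvert z\rvert^s$ and the $s$-th power of the Schatten $s$-norm, $1<s\le2$ | between $(2s-2)^{-1/2}$ and $(s-1)^{-1/2}$ |
| $z^s$ on $\mathbb R_+$, $s\ge2$ | between $s/(2\log_2s)$ and $s/\ln s$ |
| $e^z$ on $[-R,R]$ | $R/(2\operatorname{arsinh}(R/2))$ |
| $\max\{z,0\}$, $\max\{z,0\}^2$, $e^z$, and $\lvert z\rvert^s$ with $s>2$, on $\mathbb R$ | $\infty$ |

**Table 1** The curvature index of some common functions.

*Entropy and log-determinant.* Let $\varphi(u)=f(z+uh)$ with $z\pm2h\in\operatorname{dom}f$. If $z$ is on the boundary of the domain, then $\varphi$ is constant. Otherwise, for the three functions, $\varphi''(u)$ equals

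$$\frac{h^2}{z+uh},\qquad\frac{(h_1z_2-h_2z_1)^2}{(z_1+uh_1)(z_2+uh_2)^2},\qquad\sum_i\frac{\mu_i^2}{(1+u\mu_i)^2},$$

where the $\mu_i$ are the eigenvalues of $Z^{-1/2}HZ^{-1/2}$. In each case $\varphi''(u)\le(1-|u|/2)^{-3}\varphi''(0)$ for $|u|\le1$. Thus $\Delta_f(z,h)=\int_{-1}^1(1-|u|)\varphi''(u)\,du\le2\varphi''(0)$.

*Powers with $1<s\le2$.* By concavity,

$$|1+h|^s+|1-h|^s\le2(1+h^2)^{s/2}\le2+sh^2.$$

Homogeneity gives the upper bound for $z\ne0$, and the case $z=0$ is immediate. The choice $z=1$, $h=2$ gives the lower bound, since $3^s-1\ge2s$. The span of any two matrices, with the Schatten $s$-norm, is isometric to a subspace of some $L_s(\mu)$ (Heinävaara 2023, Corollary 1.5). Integrating the scalar inequality and using Fatou's lemma gives the matrix case.

*Powers on $\mathbb R_+$.* It suffices to take $z=1$ and $0\le h\le1/\kappa$. Then $\Delta_f(1,h)\le e^{s/\kappa}f''(1;h)$, and $e^{s/\kappa}\le\kappa^2$ for $\kappa=s/\ln s$. Conversely, (2) at $h=1/\kappa$ implies $2^{s/\kappa}\le(1+1/\kappa)^s\le s^2$.

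*Remaining functions.* For the exponential on $[-R,R]$, condition (2) reads $2\sinh(h/2)\le\kappa h$ for $0\le h\le R/\kappa$. This is equivalent to $2\sinh(R/(2\kappa))\le R$. Letting $R\to\infty$ shows that the index on $\mathbb R$ is infinite. The other functions in the last row have a pair $(z,h)$ with $f''(z;h)=0<\Delta_f(z,h)$.

## Appendix B: Proofs for Conservative Approximations

*Proof of Lemma 1.* First let $G$ be smooth with bounded gradient and Hessian, and put $\Gamma(g)=G(\xi)$. Then

$$\nabla\Gamma=\rho D\nabla G(\xi),\qquad\nabla^2\Gamma=\rho^2D\nabla^2G(\xi)D+\rho\operatorname{Diag}\big(\psi''(g_j)\partial_jG(\xi)\big).$$

Gaussian integration by parts gives $\mathbb E\operatorname{tr}(X\nabla^2\Gamma)=\mathbb E\,g^\top\nabla\Gamma$. This is the claim with equality.

In general, let $G_\delta$ be the convolution of $G$ with a standard mollifier of radius $\delta$. It is smooth and convex, has a bounded Hessian, and has the same Lipschitz bound as $G$. Wherever $G$ has a second-order expansion, $\nabla G_\delta\to\nabla G$ and $\nabla^2G_\delta\to\nabla^2G$. This holds because the remainder is $o(\delta^2)$, while the second derivatives of the mollifier have $L_1$ norm $O(\delta^{-2})$. Since $\xi$ has a density, the convergence holds almost surely. Apply Fatou's lemma on the left and dominated convergence on the right. □

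*Proof of Theorem 2.* Put $F_i(\zeta)=f_i(A_i(x)\zeta+b_i(x))$.

(i) Since $f_i=f_i^{**}$, constraint (7b) implies $q_i\ge F_i$ on $U$. Together with (7a), this gives (3). Conversely, if $x\in S_{4\kappa}$, take the $q_i$ from Theorem 1. Every polynomial in (7b) is then convex and nonnegative on $U$, so it lies in $\mathcal Q$.

(ii) Let $\delta=\varepsilon/(2\ell_0m)$. Choose a $\delta$-net in $Z_i$ with at most $(1+2d_0/\delta)^{p_i}$ points, and impose (7b) for one subgradient of norm at most $\ell_0$ at each of them. If $z\in Z_i$ is within $\delta$ of the net point $z'$, and $w,w'$ are such subgradients at $z,z'$, then

$$f_i(z)-f_i(z')-w'^\top(z-z')\le(w-w')^\top(z-z')\le\varepsilon/m .$$

Hence $F_i\le q_i+\varepsilon/m$ on $U$, and the modified system implies (3). For the other direction, apply Theorem 1 with $F_1+\varepsilon$ in place of $F_1$. □

*Proof of the upper bound in Corollary 1.* Put $R=2\ln(6m+1)$, $\kappa=R/(2\operatorname{arsinh}(R/2))$ and $\vartheta=16\kappa$. Fix $x\in S_\vartheta$ and write

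$$\pi_i=e^{b_i},\qquad G_i(\zeta)=\pi_i(e^{a_i^\top\zeta}-1),\qquad\mu=1-\sum_i\pi_i\ge0,\qquad R_i=\vartheta\|a_i\|_1 .$$

Then $\sum_iG_i\le\mu$ on $\vartheta U$. Averaging this at the two points $\pm\vartheta\operatorname{sign}(a_i)$ gives $\pi_i(\cosh R_i-1)\le\mu$.

Call $i$ *large* if $R_i>R$, and *small* otherwise. Since $\cosh R_i-1\ge(e^{R_i/2}-1)^2/2$, every large term satisfies

$$|G_i|\le\pi_i(e^{R_i/2}-1)\le\frac{2\mu}{e^{R/2}-1}=\frac{\mu}{3m}\qquad\text{on }(\vartheta/2)U.$$

The sum of the small terms is therefore at most $4\mu/3$ on $(\vartheta/2)U$. It is convex and vanishes at $0$, so it is at most $2\mu/3$ on $(\vartheta/4)U=4\kappa U$.

By Table 1, $\kappa$ is admissible for each small $G_i$ restricted to $\vartheta U$. Theorem 1 thus gives convex quadratics $\tilde q_i\ge G_i$ on $U$ with $2\mu/3-\sum_{i\text{ small}}\tilde q_i\in\mathcal Q$. For large $i$, take $\tilde q_i=\mu/(3m)$. Then $q_i=\tilde q_i+\pi_i-1/m$ satisfies (7). □

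## Appendix C: Proofs of the Lower Bounds

For a power of two $k\ge4$, let $\mathcal H$ be the set of rows of the Sylvester–Hadamard matrix of order $k$, and let $C=\mathcal H\cup(-\mathcal H)$. This is a subgroup of $\{\pm1\}^k$ with $2k$ elements. The coordinates of a uniformly random element are unbiased and pairwise independent.

An instance of Max-$C$ consists of variables $\zeta\in\{\pm1\}^L$ and conditions $y_e(\zeta)\in C$, with positive rational weights $\pi_e$ that sum to one. Each $y_e(\zeta)$ lists $k$ distinct variables, each multiplied by a prescribed sign. We use the following case of Chan (2016, Theorem 1.1):

*For fixed $k$ and $\varepsilon>0$, it is NP-hard to distinguish instances in which some assignment satisfies weight at least $1-\varepsilon$ from instances in which every assignment satisfies weight at most $2k/2^k+\varepsilon$.*

*Proof of Theorem 3.*

*Choice of a segment.* Since $\vartheta$ is not admissible, there are $z_0,h$ with $z_0\pm\vartheta h\in\operatorname{dom}f$ and $\Delta_f(z_0,h)>\vartheta^2f''(z_0;h)$. A closed convex function is continuous on segments in its domain. After shrinking $h$ slightly, we may therefore assume that $\varphi(u)=f(z_0+uh)$ is finite on a neighborhood of $[-\vartheta,\vartheta]$.

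Choose $\sigma$ with $f''(z_0;h)<\sigma<\Delta_f(z_0,h)/\vartheta^2$. There are arbitrarily small $t>0$ with

$$\sigma t^2>\Delta_f(z_0,th)\ge\int_{-t}^t(t-|u|)\varphi''(u)\,du,$$

where $\varphi''$ is the almost everywhere second derivative. The kernel has integral $t^2$. Hence there are points $u_0$ arbitrarily close to $0$ at which $\varphi$ has a second-order expansion with $\varphi''(u_0)<\sigma$.

Take such a $u_0$ sufficiently close to $0$, and put $z=z_0+u_0h$ and $d(u)=\Delta_f(z,uh)$. The function $d$ is finite, even, convex and nonnegative on $[-\vartheta,\vartheta]$. For some $\tau\in(0,1)$ it satisfies

$$d(1)>\sigma\vartheta^2,\qquad d(\vartheta u)\le\sigma\vartheta^2u^2\quad\text{for }|u|\le\tau.\tag{8}$$

*The reduction.* Choose a power of two $k\ge4$ so large that

$$\nu:=\sigma\vartheta^2+\tau^{-2}d(\vartheta)(2k+1)e^{-k\tau^2/2}<d(1).$$

Then choose $0<\varepsilon\le2^{-k}$ with $(1-\varepsilon)d(1)>\nu$. These constants depend only on $f$ and $\vartheta$. Given an instance of Max-$C$, define

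$$\Phi(\zeta)=\sum_e\pi_e\sum_{\chi\in\mathcal H}d\Big(\frac{\chi^\top y_e(\zeta)}k\Big)=\sum_e\sum_{c\in C}\pi_ef\Big(z+\frac{c^\top y_e(\zeta)}kh\Big)-2kf(z).$$

A satisfied condition contributes $\pi_ed(1)$. In the first case of Chan's theorem, we thus have $\max_U\Phi\ge(1-\varepsilon)d(1)$.

In the second case, fix $\zeta\in\{\pm1\}^L$. Call $e$ *correlated* if $c^\top y_e(\zeta)>\tau k$ for some $c\in C$. Flip each coordinate of $\zeta$ independently with probability $(1-\tau)/2$. A correlated condition is then satisfied with probability at least

$$\Big(\frac{1+\tau}2\Big)^{k(1+\tau)/2}\Big(\frac{1-\tau}2\Big)^{k(1-\tau)/2}\ge2^{-k}e^{k\tau^2/2}.$$

No assignment satisfies weight above $(2k+1)2^{-k}$. The correlated conditions therefore have total weight at most $(2k+1)e^{-k\tau^2/2}$.

For each $e$, the numbers $u_\chi=\chi^\top y_e(\zeta)/k$ satisfy $\sum_{\chi\in\mathcal H}u_\chi^2=1$. At most $\tau^{-2}$ of them exceed $\tau$ in absolute value, and none does unless $e$ is correlated. By (8),

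$$\sum_{\chi\in\mathcal H}d(\vartheta u_\chi)\le\sigma\vartheta^2+\tau^{-2}d(\vartheta)\,\mathbf 1\{e\text{ is correlated}\}.$$

Hence $\Phi(\vartheta\zeta)\le\nu$. Since $\Phi$ is convex, $\max_{\vartheta U}\Phi\le\nu$.

*Rational data.* Both maxima are attained at vertices. They involve only the values $f(z+uh)$ with $u\in\{j/k,\ \vartheta j/k:j=-k,\dots,k\}$, with total weight $2k$. Contract the segment slightly towards an interior point of $\operatorname{dom}f$, and then round $z$ and $h$ to rational vectors. This places the segment in the interior and changes these finitely many values arbitrarily little (Rockafellar 1970, Theorems 7.5 and 10.1).

A constant gap between the two cases thus remains. Let $F$ be the double sum over $e$ and $c$ minus a rational threshold $t$ inside this gap. □

*Proof of the lower bound in Corollary 1.* For large $m$, let $R$ be the largest power of two with $R^2e^{2R}\le m$. Put $L=k=R^2$ and $H=\ln(4k+2)$.

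Draw $s_1,\dots,s_m$ independently and uniformly from $\{\pm1\}^k$. For a vertex $\zeta$ of $U$, the variable $\exp(Rs_i^\top\zeta/k)$ lies in $[0,e^R]$ and has mean at most $e^{1/2}$. By Hoeffding's inequality, the average over $i$ exceeds $3$ with probability at most $e^{-2k}$. A union bound over the $2^k$ vertices gives a choice of the $s_i$ for which

$$\frac1{3m}\sum_{i=1}^m\exp(Hs_i^\top\zeta/k)\le1\qquad\forall\zeta\in(R/H)U .$$

Suppose that (7) accepts this constraint. Then its terms have quadratic majorants on $U$ whose sum is at most $1$ on $U$. By pairwise independence, the mean of the $i$-th majorant over $\{\pm1\}^k$ equals its mean over the entrywise products $s_i\circ c$ with $c\in C$. This mean is at least $(1+(\cosh H-1)/k)/(3m)>1/m$, a contradiction. The tightness is therefore at least $R/H=\Omega(\log m/\log\log m)$. □

## Appendix D: Scenario Generation

*Proof of Theorem 4.* Put $r=2\gamma\kappa$ and $T=8\gamma\kappa+2$, so that $\vartheta=T+2r$. We use the variables $\xi,D,\eta$ of Lemma 1 with the following parameters.

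| | $\psi(t)$ | $\rho$ | $\omega$ | $N$ |
|---|---|---|---|---|
| box | $\int_0^te^{-u^2/2}du$ | $2\kappa$ | $1/2$ | $\lceil12\ln4L\rceil$ |
| sets satisfying (K3) | $t$ | $\kappa/2$ | $1$ | $1$ |

In both cases $\rho\omega^2=\kappa/2$, and $\mathbb E\|\eta\|\le\gamma$ for every covariance matrix in $K$. For the box, the latter holds because $|\eta_j|\le2e^{-1/2}<4/3$.

*Large gradients give violations.* If $F(0)>0$, return $0$. Otherwise put $\lambda=-F(0)/T$. For a vector $w$, let $u(w)\in U$ maximize $w^\top u$. If the subgradient $w$ returned at $0$ has $\|w\|_*>\lambda$, then $F(Tu(w))>0$ and we return this point.

We may thus assume $F(\zeta)\ge F(0)-\lambda\|\zeta\|$ for all $\zeta$. If some $\xi\in rU$ has a gradient $w$ with $\|w\|_*>\lambda$, then

$$F\big(\xi+(T+r)u(w)\big)>F(0)-r\lambda+(T+r)\lambda=0,\tag{9}$$

and this point lies in $\vartheta U$.

*One round.* Given $X\in K$, put $\hat X=(3X+I)/4$ and $B=2\gamma\lambda/\rho$. Draw $N$ independent vectors $g\sim N(0,\hat X)$. Form a batch of $2N$ pairs $(\xi,D)$ from these vectors and their negatives, and proceed as follows.

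1. Discard the batch unless every $\xi$ lies in $rU$ and the average of the matrices $D$ is at least $\omega I$.
2. If some $\|\nabla F(\xi)\|_*>\lambda$, return the point in (9).
3. Let $M$ be the average of the matrices $D\nabla^2F(\xi)D$. Accept the batch if $\operatorname{tr}(\hat XM)\le B$, and discard it otherwise.

A discarded batch is redrawn. The required derivatives exist almost surely.

Step 1 discards with probability at most $1/4$. Under (K3), this is Markov's inequality for $\|g\|$. For the box, $\xi\in rU$ always holds, and each $D_{jj}\in[0,1]$ has mean $1/\sqrt2$. Hoeffding's inequality then bounds the probability by $L\exp(-2N(1/\sqrt2-1/2)^2)\le1/4$.

To analyze Step 3, let $E$ be the set of points of $rU$ at which $\nabla^2F$ exists and $\|\nabla F\|_*\le\lambda$. Let $\lambda'>\lambda$. By upper semicontinuity of the subdifferential, $F^{[\lambda']}$ agrees with $F$ near every point of $E$. Applying Lemma 1 to this envelope and letting $\lambda'\downarrow\lambda$ gives

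$$\mathbb E\big[\mathbf 1_E(\xi)\operatorname{tr}(\hat XD\nabla^2F(\xi)D)\big]\le\gamma\lambda/\rho=B/2 .$$

By Markov's inequality, a batch reaches Step 3 and is discarded there with probability at most $1/2$. A round therefore takes at most four batches in expectation.

*Updating the covariance.* Start from $X_1=I$ and perform $J=\lceil2000R_K^2\rceil$ rounds. If round $t$ accepts the matrix $M_t$, put $V_t=M_t/B$. When $B=0$ we have $M_t=0$, and we put $V_t=0$. Acceptance implies

$$\operatorname{tr}(V_tX_t)\le4/3,\qquad\|V_t\|_F\le\operatorname{tr}V_t\le4 .$$

Let $X_{t+1}\in K$ be within $10^{-4}/R_K$ of the projection of $X_t+V_t/100$ onto $K$. The diameter of $K$ is at most $\sqrt2R_K$. For every $Y\in K$ we obtain

$$\|X_{t+1}-Y\|_F^2\le\|X_t-Y\|_F^2+\tfrac1{50}\big(\tfrac43-\operatorname{tr}(V_tY)\big)+0.0016+0.0003 .$$

Summing over $t$ shows that the average of $\operatorname{tr}(V_tY)$ is at most $4/3+0.05+0.095<3/2$. The average $\bar M$ of the $M_t$ thus satisfies

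$$\operatorname{tr}(\bar MY)\le3B/2\qquad\forall Y\in K.\tag{10}$$

*The certificate.* Suppose that all $J$ rounds end in acceptance. We show that $F\le0$ on $U$. Write $\operatorname{avg}$ for the average over all accepted pairs $(\xi,D)$. Then $\operatorname{avg}\xi=0$ and $\bar D=\operatorname{avg}D\succeq\omega I$.

For $h\in U$, put $\bar h=\bar D^{-1}h$ and $v=D\bar h$. In both cases of the parameter table,

$$\omega\bar h\in U,\qquad\|v\|\le2,\qquad\xi\pm\kappa v\in\vartheta U,\qquad\operatorname{avg}(\xi+v)=h .$$

Moreover, $F(\xi)\le F(0)+\nabla F(\xi)^\top\xi\le F(0)+r\lambda$. Jensen's inequality, (4), (K2) and (10) now give

$$\begin{aligned}F(h)&\le\operatorname{avg}F(\xi+v)\le F(0)+(r+2)\lambda+\kappa^2\,\bar h^\top\bar M\bar h\\&\le F(0)+(r+2)\lambda+\frac{3\kappa^2B}{2\omega^2}=F(0)+(8\gamma\kappa+2)\lambda=0.\qquad\square\end{aligned}$$

*Proof of Corollary 2.* Run the ellipsoid method. At a center $x\notin\mathcal X$, use the separation oracle. Otherwise apply Theorem 4. If it returns $\zeta$, cut with a subgradient of $x\mapsto f(A(x)\zeta+b(x))$. If it certifies $x$, record $x$ and cut with the objective. Only objective cuts can remove points of $S=\mathcal X\cap S_\vartheta$.

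Let $x^*$ be optimal over $S$. After the stated number of steps, the ellipsoid has smaller volume than $x^*+\varepsilon(S-x^*)\subseteq S$. Some point of this set has therefore been removed by an objective cut. The center recorded at that step has the required objective value. □

## References

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization* (Princeton University Press).

Ben-Tal A, Hazan E, Koren T, Mannor S (2015) Oracle-based robust optimization via online learning. *Operations Research* 63(3):628–638.

Ben-Tal A, Nemirovski A, Roos C (2002) Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization* 13(2):535–560.

Bertsimas D, Sim M (2006) Tractable approximations to robust conic optimization problems. *Mathematical Programming* 107:5–36.

Bhaskara A, Vijayaraghavan A (2011) Approximating matrix $p$-norms. *Proceedings of SODA 2011*.

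Bhattiprolu V, Lee E, Naor A (2021) A framework for quadratic form maximization over convex sets through nonconvex relaxations. *Proceedings of STOC 2021*.

Briët J, Regev O, Saket R (2017) Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13(15):1–24.

Chan SO (2016) Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63(3), Article 27.

Chassein A, Goerigk M (2019) On the complexity of robust geometric programming with polyhedral uncertainty. *Operations Research Letters* 47(1):21–24.

Eisenbrand F, Rothvoss T, Russo M, Skorupinski R (2026) Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.

Evans LC, Gariepy RF (1992) *Measure Theory and Fine Properties of Functions* (CRC Press).

Feige U, Langberg M (2006) The RPR² rounding technique for semidefinite programs. *Journal of Algorithms* 60(1):1–23.

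Gorissen BL, den Hertog D (2013) Robust counterparts of inequalities containing sums of maxima of linear functions. *European Journal of Operational Research* 227(1):30–43.

Heinävaara O (2023) Tracial joint spectral measures. arXiv:2310.03227.

Hsiung KL, Kim SJ, Boyd S (2008) Tractable approximate robust geometric programming. *Optimization and Engineering* 9(2):95–118.

Juditsky A, Kotsalis G, Nemirovski A (2021) Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389.

Leclère V (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Muckenhoupt B (1972) Weighted norm inequalities for the Hardy maximal function. *Transactions of the AMS* 165:207–226.

Nemirovski A, Roos C, Terlaky T (1999) On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* 86:463–473.

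Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9:141–160.

Pisier G (1986) *Factorization of Linear Operators and Geometry of Banach Spaces* (American Mathematical Society).

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

Roos E, Ben-Tal A, de Ruiter FJCT, den Hertog D, Zhen J. Tractable approximation of hard uncertain optimization problems. Manuscript.

Saab A, Burnell E, Hoburg WW (2018) Robust designs via geometric programming. arXiv:1808.07192.

Zhen J, de Ruiter FJCT, Roos E, den Hertog D (2022) Robust optimization for models with uncertain second-order cone and semidefinite programming constraints. *INFORMS Journal on Computing* 34(1):196–210.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML 2003*.
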